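\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Dy}{\mathcal{D}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Zb}{\boldsymbol{Z}}
\newcommand{\Gz}{\Gamma_{\Zb}}
\newcommand{\Gy}{\Gamma_{\Yb}}
\newcommand{\Gzy}{\Gamma_{\Zb|\Yb}}
\newcommand{\Gt}{\widetilde{\Gamma}}
\newcommand{\Edet}{E^{\rm det}}
\newcommand{\Eran}{E^{\rm ran}}
\newcommand{\Egoal}{E^{\rm goal}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
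\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Limits of low-rank covariance updates for nonlinear goals\\ in linear--Gaussian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear--Gaussian inverse problem, spectral truncation gives the rank-$r$ update of the prior covariance that is closest to the posterior covariance in geodesic distance. We ask how much better a rank-$r$ update can be when only the posterior distribution of one nonlinear scalar quantity of interest (QoI) is needed. We keep the posterior mean exact, measure the error in Kolmogorov distance, and take the worst case over all measurable QoIs. Suppose that the goal-oriented eigenvalues are of order $i^{-a}$ with $a>1$, and that the dimension is at least $2r$. Truncation then has error of order $r^{1/2-a}$. An explicit random update, which uses neither the QoI nor the observed data, has expected error of order $r^{-1/2-a}$. No random update chosen without knowledge of the QoI has a better order. If the update may depend on the QoI and the data, the optimal order is $r^{-2a}$ for $a<5/2$ and $r^{-5/2-a}\ln r$ for $a\ge5/2$. This last upper bound is an existence result, based on a rank reduction principle for nonlinear constraints. The matching lower bound comes from an explicit QoI. The rates follow from dimension-free bounds that hold for every spectrum.
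\end{abstract}

\section{Introduction}\label{s:intro}
The end product of a Bayesian inversion is often the distribution of a single number, such as a peak temperature, a stored energy, or the position of a hot spot. Even when the posterior distribution of the underlying field is Gaussian, such a number is a nonlinear function of the field, and its exceedance probabilities can depend on the whole posterior covariance. In large problems this covariance is replaced by a low-rank update of the prior covariance. We study how accurately an update of given rank can reproduce these probabilities.

Our setting is that of Spantini, Cui, Willcox, Tenorio, and Marzouk \cite{goal}. Let
\begin{equation}\label{eq:model}
\Yb=G\Xb+\boldsymbol{\mathcal E},\qquad \Zb=\mathcal O\Xb\in\R^p,
\end{equation}
where $\Xb\sim\N(0,\Gamma_{\rm pr})$ and $\boldsymbol{\mathcal E}\sim\N(0,\Gamma_{\rm obs})$ are independent and nondegenerate, and $\mathcal O$ has full row rank. Write $\Gz$ and $\Gy$ for the covariances of $\Zb$ and $\Yb$. Given $\Yb=y$, the field $\Zb$ has a Gaussian distribution $\N(\mu(y),\Gzy)$. It is shown in \cite{goal} that a truncated eigenvector expansion is closest to $\Gzy$, in geodesic distance, within the class
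\begin{equation}\label{eq:class}
\M_r=\{\Gz-KK^\top\succ0:\ \rank K\le r\}.
\end{equation}

Now let the quantity of interest (QoI) be $g(\Zb)$ for a function $g:\R^p\to\R$. This case is treated in \cite[Section 4.3]{goal} by pushing the truncated Gaussian forward through $g$. The guarantee given there is proportional to the Hellinger distance between the two Gaussians on $\R^p$ \cite[Lemma 2.6]{goal}. Neither the update nor the order of the guarantee benefits from the fact that the final goal is one-dimensional. Yet for linear $g$ an update of rank one is exact. How much of this saving survives for an arbitrary $g$?

The answer depends on what the update is allowed to use. For eigenvalues of order $i^{-a}$ with $a>1$, an exact mean, and $4\le r\le p/2$, the optimal worst-case Kolmogorov errors have the following orders.
\begin{center}
\begin{tabular}{ll}
\toprule
Choice of the rank-$r$ update & Optimal error\\
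\midrule
deterministic, independent of $g$ (attained by \cite{goal}) & $r^{1/2-a}$\\
random, independent of $g$ (expected error) & $r^{-1/2-a}$\\
dependent on $g$ and $y$ & $r^{-2a}+r^{-5/2-a}\ln r$\\
\bottomrule
\end{tabular}
\end{center}
The first line follows from known results. We prove the upper and lower bounds in the other two. They match up to constants, including the logarithm. In this regime randomization gains a factor of order $r$ over truncation, and knowledge of the goal gains a factor of order $\min\{r^{a+1/2},r^3/\ln r\}$.

Low-rank prior-to-posterior updates were used in \cite{flath} and proved optimal in \cite{spantini15,goal}. Carere and Lie \cite{carere} extended the optimality theory to Hilbert spaces and to a family of divergences. Plummer \cite{plummer} recently derived the directions of \cite{goal} from a decision problem with quadratic loss. These criteria all select spectral truncation. Nonlinear goals were approached by offline density estimation in \cite{lieberman}, outside the class \eqref{eq:class}. To our knowledge, the first line of the table is the best guarantee previously available in this class for the distribution of an arbitrary QoI, and no matching bounds were known for updates that depend on a nonlinear goal.

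We borrow several ideas. Treating the leading eigenvectors exactly and sampling the remainder is the principle of the Hutch++ trace estimator \cite{hutch} and of unbiased low-rank approximation \cite{benzing,barnes}. Those works control a linear functional or a matrix norm, whereas we must control a nonlinear, possibly discontinuous QoI at all thresholds. Our rank reduction lemma uses the dimension count of Barvinok \cite{barvinok} and Pataki \cite{pataki}, in a form with two-sided eigenvalue constraints that also appears in \cite{fair}. Their constraints are linear. Setting aside a few nearly violated constraints, and finding a large subspace on which a potential has small curvature, are techniques from discrepancy theory \cite{lovett,pesenti}.

Section \ref{s:theory} defines the errors and states the main theorems. Section \ref{s:example} constructs the QoI behind the lower bound, and Section \ref{s:concl} lists what remains open. Gaussian estimates are collected in Appendix \ref{a:gauss}. The results of Sections \ref{s:theory} and \ref{s:example} are proved in Appendix \ref{a:proofs}.

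\section{Theory}\label{s:theory}
We first fix the optimality criteria and recall what truncation achieves. The main results are Theorems \ref{thm:ran} and \ref{thm:goal}. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor.

\subsection{Optimality criteria: errors in the distribution of the QoI}
Fix the data $y$ and put $\nu_\Gamma=\N(\mu(y),\Gamma)$. For a Borel function $g:\R^p\to\R$, define
\begin{equation}\label{eq:dg}
d_g(\Gamma)=\sup_{t\in\R}\big|\nu_\Gamma(g\le t)-\nu_{\Gzy}(g\le t)\big|.
\end{equation}
This Kolmogorov distance is the largest error in an exceedance probability of the QoI. If $0\le g\le1$, it also bounds the error in the posterior expectation of $g$. We compare
\begin{equation}\label{eq:errors}
\Edet_r=\inf_{\Gamma\in\M_r}\sup_g d_g(\Gamma),\qquad
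\Eran_r=\inf_{\boldsymbol\Gamma}\sup_g\E\,d_g(\boldsymbol\Gamma),\qquad
\Egoal_r=\sup_g\inf_{\Gamma\in\M_r}d_g(\Gamma),
\end{equation}
where $\boldsymbol\Gamma$ ranges over random elements of $\M_r$. Clearly $\Egoal_r\le\Eran_r\le\Edet_r$. The expectation in $\Eran_r$ lies outside the distance, so it measures the typical error of a single rank-$r$ update. No averaging of several updates is involved.

\subsection{Background on spectral truncation}
The eigenproblem of \cite[Theorems 2.3 and 2.9]{goal} yields eigenvalues $1>\lambda_1\ge\lambda_2\ge\dots>0$ and vectors $q_i,\widehat q_i$ such that
\begin{equation}\label{eq:eig}
\begin{gathered}
\Gzy=\Gz-\sum_i\lambda_i\widehat q_i\widehat q_i^\top,\qquad
\mu(y)=\sum_i\lambda_i\widehat q_iq_i^\top y,\\
\widehat q_i^\top\Gz^{-1}\widehat q_j=\lambda_i\,q_i^\top\Gy q_j=\delta_{ij}.
\end{gathered}
\end{equation}
Keeping the first $r$ terms of each sum gives the covariance approximation $\Gt_r$ and the mean approximation $A_ry$ of that paper. The matrix $\Gt_r$ minimizes over $\M_r$ the geodesic distance
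$d_{\mathcal R}(\Gamma,\Gzy)=2^{-1/2}\|\ln(\Gzy^{-1/2}\Gamma\,\Gzy^{-1/2})\|_F$.

Pad $(\lambda_i)$ with zeros, and for $r\ge4$ set
\begin{equation}\label{eq:tau}
\eta_i=\frac{\lambda_i}{1-\lambda_i},\qquad s=\lfloor r/4\rfloor,\qquad
\tau_r=\frac1s\sum_{i>s}\eta_i .
\end{equation}
The sum $s\tau_r$ equals the excess Bayes risk $\E\|\mu(\Yb)-A_s\Yb\|^2_{\Gzy^{-1}}$. Our upper bounds involve $\tau_r$, and our lower bounds are the same expressions in $\eta_{2r}$. The benchmark is the following consequence of \cite{dmr}.

\begin{lemma}[Deterministic approximation]\label{lem:det}
Both $\Edet_r$ and $\sup_gd_g(\Gt_r)$ lie between absolute constant multiples of $\min\{1,(\sum_{i>r}\eta_i^2)^{1/2}\}$.
\end{lemma}

\subsection{A randomized approximation}
By \eqref{eq:eig}, the part of the update that truncation discards is exactly the covariance of the error of the truncated mean. It can therefore be estimated from synthetic data. Draw independent $\Yb_1,\dots,\Yb_s\sim\N(0,\Gy)$ and set
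\begin{equation}\label{eq:ran}
\boldsymbol\Gamma_r=\Gt_{2s}-\frac1s\sum_{j=1}^s\zeta_j\zeta_j^\top,\qquad
\zeta_j=\mu(\Yb_j)-A_{2s}\Yb_j .
\end{equation}
If this matrix is not positive definite, replace it by $\Gt_{2s}$. In either case $\boldsymbol\Gamma_r\in\M_r$.

\begin{theorem}[Randomized approximation]\label{thm:ran}
Let $r\ge4$. For every $y$ and every Borel function $g$,
\begin{equation}\label{eq:ranup}
\E\,d_g(\boldsymbol\Gamma_r)\le C\Big(\frac{\tau_r}{\sqrt r}+\tau_r^2\Big).
\end{equation}
Conversely,
\begin{equation}\label{eq:ranlow}
\Eran_r\ge c\min\Big\{1,\ \frac{\eta_{2r}}{\sqrt r}+\eta_{2r}^2\Big\}.
\end{equation}
The lower bound $c\min\{1,\eta_{2r}/\sqrt r\}$ holds even if only linear functions $g$ are allowed.
\end{theorem}

There is no conflict with the optimality of $\Gt_r$. The matrix $\boldsymbol\Gamma_r$ is no closer to $\Gzy$ in geodesic distance. Its error, however, is spread over many directions in the space of matrices, and a QoI fixed in advance is sensitive to few of them.

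\subsection{An approximation tailored to the goal}
We now allow the update to depend on the QoI.

\begin{theorem}[Approximation for a given nonlinear goal]\label{thm:goal}
Let $r\ge4$ and fix $y$.
\begin{enumerate}
\item[(i)] For every Borel function $g$ there exists $\Gamma\in\M_r$ such that
\[
d_g(\Gamma)\le C\Big(\tau_r^2+\frac{\tau_r\ln r}{r^{5/2}}\Big)
\qquad\text{and}\qquad d_{\mathcal R}(\Gamma,\Gzy)\le C\sqrt r\,\tau_r .
\]
\item[(ii)] There exists a Borel function $g$, depending on the problem and on $r$ and $y$, such that every $\Gamma\succ0$ with $\rank(\Gz-\Gamma)\le r$ satisfies
\[
d_g(\Gamma)\ge c\min\Big\{1,\ \eta_{2r}^2+\frac{\eta_{2r}\ln r}{r^{5/2}}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (ii) covers indefinite updates, so dropping the sign restriction in \eqref{eq:class} does not avoid the lower bound. Part (i) rests on the next lemma, in which the number of constraints in the Barvinok--Pataki argument is replaced by the number of large eigenvalues of a Hessian. Hessians are viewed as operators on symmetric matrices with the Frobenius inner product.

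\begin{lemma}[Rank reduction for a nonlinear constraint]\label{lem:rank}
Let $s\ge1$ be an integer, $\tau>0$, and
\[
\mathcal K=\{W:\ 0\preceq W\preceq\tau I,\ \tr W\le s\tau\}.
\]
Let $\Phi\ge0$ be $C^2$ in a neighborhood of $\mathcal K$ and vanish at some point of $\mathcal K$. Suppose that, whenever $W\in\mathcal K$ and $\Phi(W)\le1$, at most $s^2/2$ eigenvalues of $\nabla^2\Phi(W)$ are greater than or equal to $2/(s\tau^2)$. Then some $W\in\mathcal K$ has $\rank W\le2s$ and $\Phi(W)\le1$.
\end{lemma}

Informally, the exponent $5/2$ arises as follows. An update of rank $r$ has enough freedom to control about $r^2$ quantiles of the QoI. The event between two consecutive quantiles has probability about $r^{-2}$, and this probability has gradient $O(r^{-2}\ln r)$ with respect to the covariance. In a typical direction the covariance error is $\tau_r/\sqrt r$. The product of the last two quantities is $\tau_rr^{-5/2}\ln r$. The term $\tau_r^2$ accounts for curvature.

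\subsection{Sharp rates}
The bounds match whenever $\tau_r$ is comparable to $\eta_{2r}$. They also match in the worst case over all problems with a given bound on $\sum_i\eta_i$. We write $\asymp$ for equality up to constant factors.

\begin{corollary}[Sharp rates]\label{cor:rates}
Let $r\ge4$.
\begin{enumerate}
\item[(i)] Suppose that $p\ge2r$ and $c_0i^{-a}\le\eta_i\le C_0i^{-a}$ for $i\le p$, where $a>1$ and $c_0>0$. With constants depending only on $a,c_0,C_0$,
\[
\Edet_r\asymp r^{1/2-a},\qquad \Eran_r\asymp r^{-1/2-a},\qquad
\Egoal_r\asymp\begin{cases}r^{-2a},&a<5/2,\\ r^{-5/2-a}\ln r,&a\ge5/2.\end{cases}
\]
\item[(ii)] Let $1\le B\le r$. Take suprema over all problems \eqref{eq:model}, of any dimension, with $\sum_i\eta_i\le B$. With absolute constants,
\[
\sup\Edet_r\asymp\min\Big\{1,\frac B{\sqrt r}\Big\},\qquad
\sup\Eran_r\asymp\frac B{r^{3/2}}+\frac{B^2}{r^2},\qquad
\sup\Egoal_r\asymp\frac{B^2}{r^2}.
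\]
\end{enumerate}
\end{corollary}

For fixed $B$, the ranks needed for a small worst-case error $\eps$ are thus of order $\eps^{-2}$, $\eps^{-2/3}$, and $\eps^{-1/2}$, respectively. In case (i), the tailored update also keeps the optimal order $r^{1/2-a}$ in geodesic distance. Specializing to one goal costs only a constant factor in the criterion of \cite{goal}.

\subsection{Computational remarks}
Forming \eqref{eq:ran} takes $2s$ eigenpairs, $s$ simulations of \eqref{eq:model}, and $s$ posterior means, each of which requires one linear solve. The result can be computed before the data arrive and reused for any QoI. The guarantee holds for each QoI chosen independently of the synthetic data. By Lemma \ref{lem:det}, a QoI chosen after seeing the update can remove the gain.

The update in Theorem \ref{thm:goal}(i) is defined by a nonconvex optimization problem that involves the posterior quantiles of $g$. We make no claim about the cost of finding it. Its role is to show that the lower bound in part (ii) is the true limit of the class $\M_r$ in the regimes of Corollary \ref{cor:rates}.

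\section{An extremal example}\label{s:example}
We construct one function on $\R^k$, $k\ge3$, whose distribution detects every perturbation of the identity covariance. Theorem \ref{thm:goal}(ii) follows by applying it to the first $2r$ standardized posterior coordinates.

Let $\Delta$ be any symmetric $k\times k$ matrix with $I+\Delta\succ0$, and let $\Delta^\circ=\Delta-(\tr\Delta/k)I$. Denote by $d(f;\Delta)$ the Kolmogorov distance between the distributions of $f$ under $\N(0,I)$ and under $\N(0,I+\Delta)$. The first ingredient is the energy $e(x)=\sum_ix_i^2$.

\begin{lemma}[Energy]\label{lem:energy}
We have
\[
d(e;\Delta)\ge c\min\Big\{1,\ \frac{|\tr\Delta|}{\sqrt k}+\frac{\|\Delta\|_F^2}{k}\Big\}.
\]
\end{lemma}

An update can correct the mean of the energy by making $\tr\Delta=0$, but the variance is then too large. For a traceless perturbation this effect is of second order. To obtain first-order sensitivity, we record where $x$ is largest. Up to a null set, partition $\R^k$ into the $k(k-1)$ cells
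\[
C_{ij\sigma}=\Big\{x:\ \min(|x_i|,|x_j|)>\max_{l\ne i,j}|x_l|,\ \ \operatorname{sign}(x_ix_j)=\sigma\Big\},
\qquad i<j,\quad\sigma=\pm1 .
\]
Number the cells $1,\dots,k(k-1)$ in any order. Let $\pi(x)$ be the number of the cell containing $x$, with $\pi=1$ on the remaining null set.

\begin{lemma}[Location of the two largest components]\label{lem:cells}
If $\|\Delta\|_F\le1/2$, then
\[
d(\pi;\Delta)\ge\frac1{2k(k-1)}\Big(c\,\frac{\ln k}{k}\,\|\Delta^\circ\|_F-C\|\Delta\|_F^2\Big).
\]
\end{lemma}

Both $e$ and $\pi$ are even functions, so the sign of $x_1$ can serve as a fair coin that chooses between them. Define
\begin{equation}\label{eq:hard}
g_k(x)=\begin{cases}e(x),&x_1>0,\\-\pi(x),&x_1\le0.\end{cases}
\end{equation}

\begin{proposition}[A QoI that detects every covariance error]\label{prop:hard}
For every $k\ge3$ and every symmetric $\Delta$ with $I+\Delta\succ0$,
\[
d(g_k;\Delta)\ge c\min\Big\{1,\ \frac{\|\Delta\|_F^2}{k}+\frac{\ln k}{k^3}\|\Delta\|_F\Big\}.
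\]
\end{proposition}

The two ingredients account for the change of rate at $a=5/2$. Below this value the energy alone, a quadratic QoI, attains the worst-case order. From this value on, the matching bound uses the location of the extremes.

\section{Conclusions}\label{s:concl}
For the distribution of a nonlinear scalar QoI, spectral truncation can be improved within its own approximation class. With an exact posterior mean, we have found the order of the best possible improvement for summable algebraic spectra and for the worst case under a bound on $\sum_i\eta_i$. A correction built from synthetic data attains the optimal order among updates that ignore the goal. The function \eqref{eq:hard} sets the limit for updates that use it.

Our bounds remain valid for geometric and for nonsummable algebraic decay, but they need not match there. Other open questions are the rates for vector-valued QoIs, the effect of adjusting the mean together with the covariance, and the efficient computation of a tailored update.

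\appendix
\section{Gaussian estimates}\label{a:gauss}
Let $\gamma$ be the standard Gaussian measure, $\varphi$ its density, and $H_j=(-1)^j\nabla^j\varphi/\varphi$ the Hermite tensors. In particular $H_2(x)=xx^\top-I$. We use the following known facts.
\begin{enumerate}
\item[(G1)] Every $j$-tensor $A$ satisfies $\int\langle A,H_j\rangle^2d\gamma\le j!\,\|A\|_F^2$. Every polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\E Q^4\le81(\E Q^2)^2$ \cite{janson}. By the Paley--Zygmund inequality, any random variable with this moment bound has $\Prob(Q^2\ge\E Q^2/2)\ge1/324$.
\item[(G2)] If $\Omega$ is a standard Gaussian matrix with $s$ columns, then $\E\|M\Omega\|\le\|M\|_F+\sqrt s\|M\|$ \cite[Proposition 10.1]{hmt}. Gaussian concentration then gives $\E\|M\Omega\|^4\le C(\|M\|_F+\sqrt s\|M\|)^4$.
\item[(G3)] The measure $\gamma$ conditioned on a convex set of positive measure satisfies $\Var f\le\E|\nabla f|^2$ for Lipschitz $f$ \cite{bl}.
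\item[(G4)] The total variation distance between $\N(0,I)$ and $\N(0,I+\Delta)$ lies between $\frac1{100}\min\{1,\|\Delta\|_F\}$ and $\frac32\min\{1,\|\Delta\|_F\}$ \cite{dmr}.
\end{enumerate}

\begin{lemma}[Derivatives with respect to the covariance]\label{lem:deriv}
Let $f$ be bounded and Borel, and let $P(\Sigma)=\int f\,d\N(0,\Sigma)$. Then $P$ is smooth on $\Sigma\succ0$, and $\nabla^2P$ is a fully symmetric $4$-tensor. For $\Sigma\succeq I/2$,
\[
\|\nabla P\|_F+\|\nabla^2P\|_F\le C\|f\|_{L^2(\N(0,\Sigma))}.
\]
If moreover $0\le f\le1$, then $\|\nabla P\|_F\le CP(1+\ln(1/P))$.
\end{lemma}

\begin{proof}
The derivative of the density $\varphi_\Sigma$ of $\N(0,\Sigma)$ in the direction $E$ is $\frac12\langle E,\nabla_x^2\varphi_\Sigma\rangle$. Hence
\[
\nabla^jP(\Sigma)=2^{-j}(\Sigma^{-1/2})^{\otimes2j}\int f(\Sigma^{1/2}x)H_{2j}(x)\,d\gamma(x).
\]
Since $\|\Sigma^{-1}\|\le2$, it suffices to treat $\Sigma=I$. The first bound follows from (G1) and the Cauchy--Schwarz inequality.

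For the second, assume $P>0$. Let $A$ be symmetric with $\|A\|_F=1$ and eigenvalues $a_i$, and put $Q=\langle A,H_2\rangle$. Then
\[
\int e^{Q/4}d\gamma=\prod_ie^{-a_i/4}(1-a_i/2)^{-1/2}\le e^{1/8}.
\]
Jensen's inequality for the probability measure $f\,d\gamma/P$ gives $\int fQ\,d\gamma\le4P\ln(e^{1/8}/P)$. Take the supremum over $A$.
\end{proof}

Let $\Dy_\ell$ be the partition of $(0,1]$ into $2^\ell$ half-open intervals of equal length, and let $\mathcal U_L=2^{-L}\mathbb Z\cap(0,1)$. For $u\in\mathcal U_L$, the interval $(0,u]$ is a disjoint union of dyadic intervals, with at most one from each of $\Dy_1,\dots,\Dy_L$.

\begin{lemma}[Reduction to quantile intervals]\label{lem:dyadic}
For every Borel function $g$ there are Borel functions $f_J$ with values in $[0,1]$, indexed by the intervals $J=(u,u']\subset(0,1]$ and additive in $J$, such that $\int f_Jd\gamma=|J|$. Moreover, for every probability measure $\nu\ll\gamma$ and every $L\ge1$,
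\[
\sup_t|\nu(g\le t)-\gamma(g\le t)|\le2^{-L}+\max_{u\in\mathcal U_L}\Big|\int f_{(0,u]}\,d\nu-u\Big|.
\]
\end{lemma}

\begin{proof}
Let $F(t)=\gamma(g\le t)$, and for $\theta\in(0,1)$ put
$U(x,\theta)=(1-\theta)F(g(x)-)+\theta F(g(x))$.
The variable $U$ is uniform under $\gamma\otimes d\theta$. Set $f_J(x)=\int_0^1\mathbf 1\{U(x,\theta)\in J\}\,d\theta$.

The event $\{g\le t\}$ is contained in $\{U\le F(t)\}$, and both have probability $F(t)$. They therefore agree up to a null set, also under $\nu\otimes d\theta$. Thus the left side of the claim is at most $\sup_u|\int f_{(0,u]}d\nu-u|$. The integral is nondecreasing in $u$ and equals $u$ at $u=0$ and $u=1$. Rounding $u$ to the grid costs at most $2^{-L}$.
\end{proof}

\section{Proofs of the main results}\label{a:proofs}
Complete $(\widehat q_i)$ to a $\Gz^{-1}$-orthonormal basis of $\R^p$, and let $S$ have columns $\sqrt{1-\lambda_i}\,\widehat q_i$. We work in the coordinates $x=S^{-1}(z-\mu(y))$ and regard $g$ as a function of $x$. The posterior becomes $\gamma$, and the prior covariance becomes $I+D$ with $D=\diag(\eta_1,\dots,\eta_p)$. An update of rank at most $r$ gives a measure $\N(0,I+D-R)$ with $\rank R\le r$. The class $\M_r$ corresponds to $R\succeq0$, and $\Gt_r$ corresponds to $R=D_r:=\diag(\eta_1,\dots,\eta_r,0,\dots,0)$.

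\medskip\noindent\textbf{Proof of Lemma \ref{lem:det}.}
Indicator functions show that $\sup_gd_g(\Gamma)$ is the total variation distance. By the Eckart--Young theorem, $\|D-R\|_F^2\ge\sum_{i>r}\eta_i^2$, with equality for $R=D_r$. Now apply (G4). \hfill$\square$

\medskip
The two upper bounds share the following notation. Write $\tau=\tau_r$ and $T=D-D_{2s}$. Since the $\eta_i$ are nonincreasing,
\begin{equation}\label{eq:T}
\|T\|\le\tau,\qquad\tr T\le s\tau,\qquad\|T\|_F\le\sqrt s\,\tau .
\end{equation}
If $\tau=0$, truncation is exact, so we assume $\tau>0$. We take $R=D_{2s}+W$, which gives the covariance $I+T-W$. With the functions of Lemma \ref{lem:dyadic}, define
\[
h_J(W)=\int f_J\,d\N(0,I+T-W)-|J|,\qquad\text{so that}\quad h_J(T)=0 .
\]
For $W\preceq I/2$, $\ell\ge1$, and real coefficients $c_J$, we have
\begin{align}
\|\nabla h_J\|_F&\le C\ell\,(2^{-\ell}+|h_J|)\qquad(J\in\Dy_\ell),\label{eq:grad}\\
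\Big\|\sum_{J\in\Dy_\ell}c_J\nabla^2h_J\Big\|_F^2&\le C\sum_{J\in\Dy_\ell}c_J^2\,(2^{-\ell}+h_J).\label{eq:hess}
\end{align}
Both follow from Lemma \ref{lem:deriv}. For \eqref{eq:grad}, use the tangent bound $P(1+\ln(1/P))\le2^{-\ell}+P\ell\ln2$. For \eqref{eq:hess}, use $(\sum c_Jf_J)^2\le\sum c_J^2f_J$, which holds because $\sum_{J\in\Dy_\ell}f_J\le1$.

When $\tau\le1/2$ we put $L=\lceil2\log_2(1/\tau)\rceil$. Then $\tau^2/2\le2^{-L}\le\tau^2$ and $\sqrt\tau L^2\le C$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:ran}, upper bound.}
Since $d_g\le1$, we may assume that $\tau$ is smaller than a suitable absolute constant. By \eqref{eq:eig}, $S^{-1}\zeta_j\sim\N(0,T)$. Thus \eqref{eq:ran} corresponds in distribution to
\[
W=\Xi\Xi^\top,\qquad\Xi=s^{-1/2}T^{1/2}\Omega,
\]
where $\Omega$ is a standard Gaussian $p\times s$ matrix. By (G2) and \eqref{eq:T}, $\E\|W\|^2\le C\tau^2$. Consequently
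\begin{equation}\label{eq:Wmom}
\E\|W\|\le C\tau,\qquad\E\|W\|_F\le C\sqrt s\,\tau,\qquad\Prob(\|\Xi\|\ge1/2)\le C\tau^2 .
\end{equation}
Let $\E'$ and $\Var'$ refer to conditioning on the convex set $\mathcal C=\{\Omega:\|\Xi\|\le2/3\}$. On this set $W\preceq I/2$. Its complement contributes at most $C\tau^2$ to the expected error.

\emph{Step 1: the bias.} Let $|f|\le1$ and $h(W)=\int f\,d\N(0,I+T-W)-\int f\,d\gamma$. We claim that
\begin{equation}\label{eq:bias}
|\E'h(W)|\le C\tau^2 .
\end{equation}
Let $\chi$ be the function of $\|\Xi\|$ that equals $1$ up to $1/2$, equals $0$ from $2/3$ on, and is linear in between. It is Lipschitz in $\Omega$, with $\|\nabla_\Omega\chi\|_F\le6\sqrt{\tau/s}$. On $\mathcal C$, for $u\in[0,1]$, put
\[
W_u=T+u(W-T),\qquad B_u=\nabla h(W_u),\qquad V=s^{-1/2}T^{1/2}B_u\Xi .
\]
Then $h(W)=\int_0^1\langle B_u,W-T\rangle\,du$ and $\langle V,\Omega\rangle=\langle B_u,W\rangle$.

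Let $t_i$ and $\xi_j$ be the columns of $T^{1/2}$ and $\Xi$. We have $V_{ij}=s^{-1/2}t_i^\top B_u\xi_j$ and
\[
\frac{\partial\xi_j}{\partial\Omega_{ij}}=\frac{t_i}{\sqrt s},\qquad
\frac{\partial W}{\partial\Omega_{ij}}=\frac{t_i\xi_j^\top+\xi_jt_i^\top}{\sqrt s}.
\]
Since $\nabla^2h$ is fully symmetric, it follows that
\[
\operatorname{div}_\Omega V=\langle B_u,T\rangle+\frac{2u}s\,\nabla^2h(W_u)[T,W].
\]
Gaussian integration by parts for the bounded Lipschitz field $\chi V$ now gives
\[
\E\big[\chi\langle B_u,W-T\rangle\big]=\frac{2u}s\,\E\big[\chi\,\nabla^2h(W_u)[T,W]\big]+\E\langle\nabla_\Omega\chi,V\rangle .
\]
By Lemma \ref{lem:deriv}, the first term has modulus at most $Cs^{-1}\|T\|_F\,\E\|W\|_F\le C\tau^2$. The second has modulus at most $C(\tau/s)\Prob(\|\Xi\|\ge1/2)$, because $\|V\|_F\le C\sqrt{\tau/s}$ on $\mathcal C$. Integrating in $u$ gives $|\E[\chi h]|\le C\tau^2$. Finally, $\E[\chi h]$ differs from $\Prob(\mathcal C)\,\E'h$ by at most $2\Prob(\|\Xi\|\ge1/2)$. This proves \eqref{eq:bias}.

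Put $b_J=\E'h_J$. Applying \eqref{eq:bias} to $f_{(0,u]}$ and to $\sum_{J\in\Dy_\ell}\operatorname{sign}(b_J)f_J$ yields
\begin{equation}\label{eq:bJ}
|b_{(0,u]}|\le C\tau^2,\qquad\sum_{J\in\Dy_\ell}|b_J|\le C\tau^2 .
\end{equation}

\emph{Step 2: the fluctuations.} The gradient of $h_J(W)$ with respect to $\Omega$ is $2s^{-1/2}T^{1/2}\nabla h_J(W)\,\Xi$. For $J\in\Dy_\ell$ with $\ell\le L$, (G3), \eqref{eq:grad}, and \eqref{eq:Wmom} give
\[
\Var'h_J\le\frac{C\tau\ell^2}s\,\E'\big[\|W\|(4^{-\ell}+h_J^2)\big]
\le\frac{C\tau\ell^2}s\big(\tau4^{-\ell}+b_J^2+\Var'h_J\big).
\]
For small $\tau$ we have $C\tau L^2\le1/2$, so the last term can be absorbed into the left side. Summing over $J$ and using \eqref{eq:bJ}, we obtain
\[
\E'\max_{J\in\Dy_\ell}|h_J-b_J|\le\Big(\sum_{J\in\Dy_\ell}\Var'h_J\Big)^{1/2}
\le\frac{C\tau\,\ell\,2^{-\ell/2}}{\sqrt s}+CL\tau^{5/2}.
\]
Lemma \ref{lem:dyadic} and the additivity of $h_J-b_J$ imply
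\[
\E'd_g\le2^{-L}+\max_{u\in\mathcal U_L}|b_{(0,u]}|+\sum_{\ell=1}^L\E'\max_{J\in\Dy_\ell}|h_J-b_J|
\le C\Big(\frac\tau{\sqrt s}+\tau^2\Big).
\]
Since $s\ge r/7$, this is \eqref{eq:ranup}. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:rank}.}
Let $W$ maximize $\|W\|_F^2/(s\tau^2)-\Phi(W)$ over the compact set $\mathcal K$. The first term lies in $[0,1]$, and the maximum is nonnegative because $\Phi$ has a zero. Hence $\Phi(W)\le1$.

Let $j$ be the number of eigenvalues of $W$ in $(0,\tau)$, and suppose that $j\ge s+1$. The traceless symmetric matrices $E$ supported on the span of the corresponding eigenvectors form a space of dimension $j(j+1)/2-1>s^2/2$. For each such $E$, the matrix $W+tE$ lies in $\mathcal K$ for all small $t$ of either sign. Maximality gives $\nabla^2\Phi(W)[E,E]\ge2\|E\|_F^2/(s\tau^2)$ on this space. By the min--max principle, this contradicts the hypothesis.

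Thus $j\le s$. The trace constraint allows at most $s$ eigenvalues equal to $\tau$, so $\rank W\le2s$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:goal}(i).}
The choice $W=0$ gives $d_{\mathcal R}\le\sqrt s\,\tau$ and, by (G4), $d_g\le\min\{1,\frac32\sqrt s\,\tau\}$. This proves the claim for $s<8$. For $s\ge8$ set
\[
\eps=A\big(\tau^2+\tau s^{-5/2}\ln s\big),
\]
where $A\ge4$ is an absolute constant to be chosen. The constants $C$ below do not depend on $A$. If $\eps\ge1$, the choice $W=0$ again suffices. We therefore assume $\eps<1$, which gives $\tau<A^{-1/2}\le1/2$.

\emph{Step 1: the potential.} Choose $m=2^{\ell_0}$, with $\ell_0$ an integer, such that $s^2/32<m\le s^2/16$. Put $w_\ell=2^{-\ell/4}+2^{-|\ell-\ell_0|/4}$, so that $\sum_{\ell\ge1}w_\ell\le C$. For $J\in\Dy_\ell$ with $1\le\ell\le L$, define
\[
v_J(W)=\frac{h_J(W)}{\eps w_\ell},\qquad
\phi(v)=\frac{v^2}m+(|v|-1)_+^3,\qquad
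\Phi=\sum_{\ell=1}^L\sum_{J\in\Dy_\ell}\phi(v_J).
\]
The function $\Phi$ is $C^2$ near $\mathcal K$ and vanishes at $T\in\mathcal K$. Fix $W\in\mathcal K$ with $\Phi(W)\le1$. Then
\begin{equation}\label{eq:sub}
|v_J|\le2,\qquad\sum_Jv_J^2\le m,\qquad
\sum_J\phi'(v_J)^2\le\frac8{m^2}\sum_Jv_J^2+18\sum_J(|v_J|-1)_+^4\le26 .
\end{equation}
By Lemma \ref{lem:dyadic}, the covariance $I+T-W$ has error
\begin{equation}\label{eq:err}
d_g\le2^{-L}+2\eps\sum_\ell w_\ell\le C\eps .
\end{equation}

\emph{Step 2: the Hessian.} Put $\kappa=1/(s\tau^2)$ and write
\[
\nabla^2\Phi=\sum_J\phi''(v_J)\,\nabla v_J\otimes\nabla v_J+\sum_J\phi'(v_J)\nabla^2v_J=\mathcal H_1+\mathcal H_2+\mathcal H_3 .
\]
Here $\mathcal H_1$ contains the terms of the first sum with $\ell\le\ell_0$ or $|v_J|>1$. The operator $\mathcal H_2$ is the rest of the first sum, and $\mathcal H_3$ is the second sum.

Fewer than $2m$ intervals have $\ell\le\ell_0$, and by \eqref{eq:sub} at most $m$ have $|v_J|>1$. Hence $\rank\mathcal H_1\le3m$.

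In $\mathcal H_2$ all coefficients equal $2/m$, so $\mathcal H_2\succeq0$. By \eqref{eq:grad} and \eqref{eq:sub},
\[
\tr\mathcal H_2\le\frac Cm\Big(\sum_{\ell>\ell_0}\frac{\ell^22^{-\ell}}{\eps^2w_\ell^2}+L^2\sum_Jv_J^2\Big)
\le C\Big(\frac{\ell_0^2}{m^2\eps^2}+L^2\Big),
\]
where we used $w_\ell^{-2}\le2^{(\ell-\ell_0)/2}$. The number of eigenvalues of $\mathcal H_2$ that are at least $\kappa$ is therefore at most
\[
s\tau^2\tr\mathcal H_2\le C\Big(\frac{s^2}{A^2}+s\tau^2L^2\Big)\le\frac{Cs^2}{\sqrt A}.
\]
The first inequality uses $\eps\ge A\tau s^{-5/2}\ln s$. The second uses $\tau^2L^2\le C\tau\le CA^{-1/2}$.

For $\mathcal H_3$, apply \eqref{eq:hess} on each level with $c_J=\phi'(v_J)/(\eps w_\ell)$. Using \eqref{eq:sub}, $w_\ell\ge2^{-\ell/4}$, $2^L\le2/\tau^2$, and $\eps\ge A\tau^2$, we get
\[
\|\mathcal H_3\|_F\le C\sum_{\ell=1}^L\frac{(2^{-\ell}+2\eps w_\ell)^{1/2}}{\eps w_\ell}
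\le\frac C\eps+\frac{C\,2^{L/8}}{\sqrt\eps}\le\frac C{\sqrt A\,\tau^2}.
\]
So at most $\|\mathcal H_3\|_F^2/\kappa^2\le Cs^2/A$ eigenvalues of $\mathcal H_3$ are at least $\kappa$.

\emph{Step 3: rank reduction.} Intersect the kernel of $\mathcal H_1$ with the spectral subspaces of $\mathcal H_2$ and $\mathcal H_3$ for eigenvalues below $\kappa$. Every nonzero $E$ in this intersection satisfies $\nabla^2\Phi[E,E]<2\kappa\|E\|_F^2$. Its codimension is at most $3s^2/16+Cs^2/\sqrt A$, which is at most $s^2/2$ for a large enough absolute constant $A$.

Lemma \ref{lem:rank} now provides $W\in\mathcal K$ with $\rank W\le2s$ and $\Phi(W)\le1$. The update $D_{2s}+W$ is positive semidefinite and has rank at most $4s\le r$. The eigenvalues of $I+T-W$ lie in $[1/2,3/2]$, so this covariance corresponds to an element of $\M_r$. It satisfies \eqref{eq:err}, and $d_{\mathcal R}\le C\|T-W\|_F\le C\sqrt s\,\tau$. \hfill$\square$

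\medskip\noindent\textbf{Proof of Lemma \ref{lem:energy}.}
Put $\alpha=\tr\Delta/\sqrt k$, $\beta=\|\Delta\|_F^2/k$, $\rho=|\alpha|+\beta$, and $\eps=d(e;\Delta)$. It suffices to show that $\rho\le C\eps$ when $\eps$ is below a small absolute constant. Let $Q=(e(x)-k)/\sqrt k$. Under $\N(0,I+\Delta)$, this variable has mean $\alpha$ and second moment
\[
M=2+4\alpha/\sqrt k+2\beta+\alpha^2 .
\]

\emph{Step 1: $\rho$ is small.} By (G1), the event $\{Q^2\ge M/2\}$ has probability at least $1/324$ under $\N(0,I+\Delta)$. Under $\gamma$ its probability is at most $4/M$. The two probabilities differ by at most $2\eps$, so $M\le C$.

By (G1) again, both distributions of $Q$ have bounded fourth moments. Their distribution functions therefore differ at $t$ by at most $\min\{\eps,Ct^{-4}\}$. Integrating against $1$ and $2|t|$ gives $|\alpha|+|M-2|\le C\sqrt\eps$. Hence $\rho\le C\sqrt\eps$.

\emph{Step 2: linearization.} Let $\psi_\Delta$ be the characteristic function of $Q$ under $\N(0,I+\Delta)$, and let $\delta_j$ be the eigenvalues of $\Delta$. For $0\le\omega\le1$ put $z=2i\omega/(1-2i\omega/\sqrt k)$. Since $|z|\le2$ and $|\delta_j|/\sqrt k\le\sqrt\beta$ is small,
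\[
\frac{\psi_\Delta(\omega)}{\psi_0(\omega)}=\prod_j\Big(1-\frac{z\delta_j}{\sqrt k}\Big)^{-1/2}
=1+\Lambda(\omega)+O(\rho^{3/2}),\qquad\Lambda=\frac{\alpha z}2+\frac{\beta z^2}4,
\]
with an absolute implied constant. On $[1/2,1]$ we have $\operatorname{Im}z\ge1/5$. As $\alpha$ and $\beta$ are real, this gives $|2\alpha+\beta z|\ge c\rho$, and thus $|\Lambda|\ge c\rho$.

Fix a nonzero smooth function $\chi\ge0$ supported in $[1/2,1]$, and put $v=\chi\overline\Lambda/\psi_0$. On this interval $|\psi_0|=(1+4\omega^2/k)^{-k/4}\ge\exp(-1)$, and the first two derivatives of $\psi_0$ and $z$ are bounded uniformly in $k$. Thus $\|v\|_{C^2}\le C\rho$. Two integrations by parts show that $\widehat v(t)=\int v(\omega)\exp(i\omega t)\,d\omega$ satisfies $|\widehat v\,'(t)|\le C\rho/(1+t^2)$.

The integral $\int v(\psi_\Delta-\psi_0)\,d\omega$ is the difference of the two expectations of $\widehat v(Q)$. Its modulus is therefore at most $\eps\int|\widehat v\,'|\le C\rho\eps$. The same integral equals $\int\chi|\Lambda|^2d\omega+O(\rho^{5/2})$, whose modulus is at least $c\rho^2$ for small $\rho$. Hence $\rho\le C\eps$. \hfill$\square$

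\medskip\noindent\textbf{Proof of Lemma \ref{lem:cells}.}
All expectations in this proof are under $\gamma$. By symmetry, each of the $N=k(k-1)$ cells has probability $1/N$. Let $R_1\ge R_2$ be the two largest of $|x_1|,\dots,|x_k|$, and put
\[
a_k=\tfrac12\E(R_1^2+R_2^2)-1,\qquad b_k=\E R_1R_2 .
\]
Both numbers are positive for each $k\ge3$. Moreover $\Prob(R_2\ge\sqrt{\ln k})\to1$, because the number of coordinates above this level in modulus is binomial with mean tending to infinity. Hence $a_k,b_k\ge c\ln k$ for all $k\ge3$.

The matrix $\E[H_2\mid C_{ij\sigma}]$ has entries $a_k$ at $(i,i)$ and $(j,j)$, and $\sigma b_k$ at $(i,j)$ and $(j,i)$. Its other off-diagonal entries vanish by sign symmetry, and its other diagonal entries are equal to each other. Its trace is zero, because the cell depends only on the direction of $x$, which is independent of its length. For $Q=\frac12\langle\Delta,H_2\rangle$ we obtain
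\[
\E[Q\mid C_{ij\sigma}]=\frac{ka_k}{2(k-2)}(\Delta^\circ_{ii}+\Delta^\circ_{jj})+\sigma b_k\Delta_{ij}.
\]
Square this identity and sum over the cells. The cross terms cancel in the sum over $\sigma$, and $\sum_{i<j}(\Delta^\circ_{ii}+\Delta^\circ_{jj})^2=(k-2)\sum_i(\Delta^\circ_{ii})^2$. It follows that
\begin{equation}\label{eq:rms}
\big\|\E[Q\mid\pi]\big\|_{L^2(\gamma)}\ge c\,\frac{\ln k}k\,\|\Delta^\circ\|_F .
\end{equation}

Let $\varrho$ be the density of $\nu=\N(0,I+\Delta)$ with respect to $\gamma$. Direct integration gives $\E\varrho^2=\det(I-\Delta^2)^{-1/2}$ and $\E\varrho Q=\E Q^2=\frac12\|\Delta\|_F^2$. For $\|\Delta\|_F\le1/2$, therefore,
\[
\E(\varrho-1-Q)^2=\det(I-\Delta^2)^{-1/2}-1-\tfrac12\|\Delta\|_F^2\le C\|\Delta\|_F^4 .
\]
On the cell $C_{ij\sigma}$, the function $\E[\varrho-1\mid\pi]$ equals $N\nu(C_{ij\sigma})-1$. Conditional expectation is a contraction in $L^2$, so \eqref{eq:rms} implies
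\[
\max_{i,j,\sigma}|N\nu(C_{ij\sigma})-1|\ge c\,\frac{\ln k}k\|\Delta^\circ\|_F-C\|\Delta\|_F^2 .
\]
The probability of each cell changes by at most $2d(\pi;\Delta)$, which proves the lemma. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition \ref{prop:hard}.}
A centered Gaussian measure is invariant under $x\mapsto-x$. The distribution of $g_k$ is thus the equal mixture of those of $e$ and $-\pi$. These lie on opposite sides of zero, so
\[
d(g_k;\Delta)=\tfrac12\max\{d(e;\Delta),d(\pi;\Delta)\}.
\]
Put $\delta=\|\Delta\|_F$. Lemma \ref{lem:energy} gives $d(g_k;\Delta)\ge c\min\{1,\delta^2/k\}$. It remains to prove the bound $c\min\{1,\delta k^{-3}\ln k\}$.

Let $c_1$ be a small absolute constant. If $\delta\ge c_1k^{-1}\ln k$, or if $|\tr\Delta|/\sqrt k\ge\delta/2$, the bound follows from Lemma \ref{lem:energy}. Otherwise $\|\Delta^\circ\|_F\ge\delta/2$, because $\delta^2=\|\Delta^\circ\|_F^2+(\tr\Delta)^2/k$. For small enough $c_1$, Lemma \ref{lem:cells} applies and its negative term is at most half of its positive term. This gives the bound. \hfill$\square$

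\medskip\noindent\textbf{Proof of Theorem \ref{thm:goal}(ii).}
If $p<2r$, then $\eta_{2r}=0$ and there is nothing to prove. Otherwise let $k=2r$, and let $\Delta$ be the leading $k\times k$ block of $D-R$. The approximate distribution of $(x_1,\dots,x_k)$ is $\N(0,I+\Delta)$. The corresponding block of $R$ has rank at most $r$, so the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\|\Delta\|_F^2\ge\sum_{r<i\le2r}\eta_i^2\ge r\,\eta_{2r}^2 .
\end{equation}
Take $g=g_k(x_1,\dots,x_k)$ and apply Proposition \ref{prop:hard}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:ran}, lower bound.}
The bound $c\min\{1,\eta_{2r}^2\}$ follows from $\Eran_r\ge\Egoal_r$. For the other term, assume $p\ge2r$, fix an update, and let $k$ and $\Delta$ be as in the preceding proof.

Let $\xi$ be standard Gaussian in $\R^k$, and put $u=\xi/|\xi|$ and $Q=u^\top\Delta u$. Since $u$ and $|\xi|$ are independent, (G1) gives
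\[
\E Q^2=\frac{2\|\Delta\|_F^2+(\tr\Delta)^2}{k(k+2)}\ge\frac{\|\Delta\|_F^2}{k^2},\qquad
\E Q^4=\frac{\E(\xi^\top\Delta\xi)^4}{\E|\xi|^8}\le81(\E Q^2)^2 .
\]
By (G1) and \eqref{eq:EY}, $|Q|\ge c\,\eta_{2r}/\sqrt r$ with probability at least $1/324$.

The QoI $g^u(x)=\sum_{i\le k}u_ix_i$ has exact distribution $\N(0,1)$ and approximate distribution $\N(0,1+Q)$. Comparing the distribution functions at $t=1$ gives $d_{g^u}\ge c\min\{1,|Q|\}$. Hence the average of $d_{g^u}$ over $u$ is at least $c\min\{1,\eta_{2r}/\sqrt r\}$ for every fixed update. For a random update, Fubini's theorem provides one $u$ whose expected error is at least this large. Finally, $g^u$ is linear in $z$ up to an additive constant, which does not affect $d_{g^u}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:rates}.}
In case (i), $\tau_r\asymp\eta_{2r}\asymp r^{-a}$ and $\sum_{i>r}\eta_i^2\asymp r^{1-2a}$. Insert these into Lemma \ref{lem:det} and Theorems \ref{thm:ran} and \ref{thm:goal}.

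In case (ii), the upper bounds follow from $\tau_r\le7B/r$, $\sum_{i>r}\eta_i^2\le B^2/r$, and $Br^{-7/2}\ln r\le B^2/r^2$. For the lower bounds, take $p=2r$, $\mathcal O=\Gamma_{\rm pr}=\Gamma_{\rm obs}=I$, and $G=(B/(2r))^{1/2}I$. Then $\eta_i=B/(2r)$ for all $i\le2r$. \hfill$\square$

\end{document}
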